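\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\codim}{codim}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title{\Large On Private Coded Side Information and the Limits of Interference Alignment over Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lu and Jafar studied a user who holds a private linear combination of $M$ out of $K$ messages and privately retrieves one of those $M$ messages from a single server. The user can avoid downloading half of the database if the field size is a square, but only a fraction $1/M$ if the field is binary. Motivated by their question about other fields, this work determines the saving over every fixed prime field $\F_p$ up to a polylogarithmic factor. For $K$ sufficiently large in terms of $p$ and $M$, it lies between $1/M$ and $O_p(\log^3 M/M)$, allowing non-linear schemes and any message length. We also show that every $M$-user linear interference channel with constant non-zero coefficients in $\F_p$ has sum capacity $O_p(\log^3M)$, although $M/2$ is possible over $\F_{p^2}$. Both converses come from a new entropy inequality. Let $X,Z\in\F_p^n$ be independent, let every linear image of $X$ have at least a fraction $h$ of the maximum entropy, and let $Z$ lack a fraction $\delta$ of it. Then $H(X+Z)-H(Z)\ge c_p\,h\delta n/(\ln(e/h)\ln(e/\delta))$. The dependence on $h$ is optimal. The proof uses the entropic polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao.
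\end{abstract}

\section{Introduction}
Perfectly private information retrieval (PIR) from one server ordinarily requires downloading all $K$ stored messages \cite{CGKS}. Side information hidden from the server can lower this cost \cite{Kadhe}. In the PIR-PCSI-II problem of Heidarzadeh, Kazemi and Sprintson \cite{HKS}, the user holds one linear combination of $M$ messages, with non-zero coefficients in $\F_q$. It wants one of these $M$ messages, and must hide both its demand and the support of the combination.

Call the fraction of the database that an optimal scheme avoids downloading the \emph{saving}. For $2\le M\le(K+1)/2$, Lu and Jafar \cite{LJ} proved that the saving lies between $1/M$ and $1/2$. It equals $1/M$ for $q=2$. It equals $1/2$ when $q$ is a square, where the undesired messages can be aligned along a subfield. They asked what happens over other fields. We take up this question for prime fields, which have no proper subfield.

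The lack of a subfield does not itself prevent alignment. Suppose a receiver wants $X_1$ and observes
\[
 Y=\lambda X_1+X_2+\cdots+X_M \pmod p .
\]
If all $X_i$ lie in $\{0,\ldots,B-1\}$, $\lambda=MB$ and $MB^2\le p$, then $Y$ determines $X_1$. For $p$ much larger than $M$, each input carries nearly half a symbol. This is the familiar alignment in signal levels \cite{EO}, and counting dimensions does not detect it. Now fix $p$ and let $M$ grow. The scalar construction fails, but the inputs may be vectors of any length with any distribution. The question is whether some such distribution keeps a sum of many terms small while leaving room for $\lambda X_1$.

We show that every distribution comes within a polylogarithmic factor of dimension counting. Table~\ref{tab} summarizes the results. For PIR with sufficiently many messages, the saving over any fixed prime field has the same order as over $\F_2$, up to a factor $\log^3M$. For fully connected interference channels with constant coefficients, the sum capacity is at most polylogarithmic in the number of users.

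\begin{table}[t]
\caption{Results for a fixed prime $p$, with $\omega(x)=x/\ln(e/x)$}\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline
Quantity & Standard bounds & This work\\ \hline
$H(X+Z)-H(Z)$, under \eqref{eq:spread} & between $0$ and $\delta n$ & $\ge c_p\,\omega(h)\omega(\delta)n$, Thm.~\ref{thm:ent}\\ \hline
Sum capacity, $M$ users, constant non-zero gains & between $1$ and $M/2$ & $\le a_p\ln^3M$, Thm.~\ref{thm:ic}\\ \hline
Saving of PIR-PCSI-II, $K\ge K_0(p,M)$ & between $1/M$ and $1/2$, \cite{LJ} & $\le a_p\ln^3M/M$, Thm.~\ref{thm:pir}\\ \hline
\end{tabular}
\end{table}

Behind both results is a general principle: in $\F_p^n$, subspaces are essentially the only obstacle to the growth of entropy under addition. For binary noise with i.i.d.\ coordinates, this growth is quantified by Mrs.\ Gerber's Lemma \cite{WZ}. Theorem~\ref{thm:ent} gives a bound of the same order, apart from one logarithm, for any noise with enough entropy in every linear image. The coordinates may be arbitrarily dependent.

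Etkin and Ordentlich \cite{EO} brought sumset inequalities to interference alignment. They showed that fully connected real channels with rational gains and $M\ge3$ users have fewer than $M/2$ degrees of freedom; see also \cite{WSV}. Krishnamurthy and Jafar \cite{KJ} studied the role of subfields in finite field networks, and Sun \cite{Sun} recently applied entropic sumset inequalities to distributed linear computation. We know of no earlier polylogarithmic bound on the sum capacity of these channels.

Our main external tool is the polynomial Freiman--Ruzsa theorem \cite{GGMT1,GGMT2}. We apply it through a three-variable argument taken from the ``endgame'' of those papers. The theorem has also been used to polarize Reed--Muller codes \cite{ASSV} and to study sets of moderate doubling \cite{Cohen}. Its error term is at least proportional to the difference between the entropies of the two summands. It therefore gives no direct control in our setting, where a variable of small entropy is added to one of large entropy.

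The new step, Lemma~\ref{lem:rank}, bridges this difference with only a logarithmic loss. Roughly, take many copies of a variable and form random $0/1$ combinations of them. After some combinations are revealed, the next ones are nearly independent. In characteristic $p$, their sum has at most $2p$ times the average entropy of one of them. The partial sums must therefore stop growing, and a subspace appears. Telescoping over scales, in the spirit of Hochman \cite{Hochman}, completes the argument. We use it twice, once for sums of inputs and once for repeated noisy observations.

Sections \ref{sec:state} and \ref{sec:main} give the models and the results. Section~\ref{sec:key} proves the key lemma, Sections \ref{sec:ent}--\ref{sec:pir} prove the theorems, and Section~\ref{sec:con} concludes.

\emph{Notation:} $[m]=\{1,\ldots,m\}$ and $X_\I=(X_i)_{i\in\I}$. Throughout, $p$ is prime and $G$ is an $\F_p$-vector space of dimension $n$. For a subspace $V$, the image of $X$ in $G/V$ is written $X/V$. Random variables take finitely many values, and entropies are in $p$-ary units. Constants in $O(\cdot)$ depend only on $p$ and the displayed subscripts, never on $n$.

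\section{Problem Statement}\label{sec:state}
\subsection{PIR-PCSI-II}
We use the model of \cite{HKS,LJ}. The server holds independent uniform messages $W_1,\ldots,W_K\in\F_q^L$. The user has a uniform $M$-subset $\mathcal S\subset[K]$, a uniform demand $\theta\in\mathcal S$, independent uniform coefficients $\Lambda\in(\F_q^\times)^M$, and the corresponding combination $Y^{[\mathcal S,\Lambda]}$ of the messages $W_{\mathcal S}$.

The user sends a query $Q$, where $(Q,\theta,\mathcal S,\Lambda)$ is independent of the messages. Privacy requires $Q$ to be independent of $(\theta,\mathcal S)$. The answer is a function of $Q$ and the messages, with values in an alphabet $\mathcal A_Q$. It must let the user recover $W_\theta$ without error. The download is $D=\E\log_q|\mathcal A_Q|$, and the capacity $C(q)$ is the supremum of $L/D$ over all $L$ and all schemes. The saving is
\[
 \sigma(q,K,M)=1-\frac1{K\,C(q)} .
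\]

\subsection{Interference Channels}
There are $M$ transmitters with independent messages. Over $n$ channel uses, transmitter $i$ sends $X_i\in\F_p^n$. Receiver $\theta$ observes
\begin{equation}\label{eq:ic}
 Y_\theta=\sum_{i\in[M]}\lambda_{\theta i}X_i,\qquad \lambda_{\theta i}\in\F_p^\times,
\end{equation}
and wants message $\theta$. The gains do not change with time. The sum capacity is the supremum of total rates, in symbols per channel use, achievable with vanishing error probability.

\subsection{Noises}
It is convenient to let random vectors carry side information. A \emph{noise} on $G$ is a pair $\X=(X,\Gamma)$, where $X\in G$ and the \emph{label} $\Gamma$ is any random variable. We write
\[
 H[\X]=H(X\mid\Gamma),\qquad H[\X\mid F]=H(X\mid\Gamma,F).
\]
A sum of noises carries all their labels, and $\X/V=(X/V,\Gamma)$. Conditioning on a noise means conditioning on the whole pair. Ordinary random vectors are noises with constant labels.

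\section{Main Results}\label{sec:main}
Let $\omega(x)=x/\ln(e/x)$ for $0<x\le1$, and $\omega(0)=0$.

\begin{theorem}\label{thm:ent}
For every prime $p$ there is $c_p>0$ with the following property. Let $\X,\Z$ be independent noises on $G$, let $0<h\le1$, and suppose
\begin{equation}\label{eq:spread}
 H[\X/V]\ge h\codim V\ \text{ for every subspace }V,\qquad H[\Z]=(1-\delta)n .
\end{equation}
Then
\[
 H[\X+\Z]-H[\Z]\ \ge\ c_p\,\omega(h)\,\omega(\delta)\,n .
\]
\end{theorem}
The proof appears in Section~\ref{sec:ent}. A condition on subspaces is necessary, since the gain equals $H[\X/V]$ when $\Z$ is uniform on $V$.

The factor $\omega(h)$ is optimal. If $X$ has i.i.d.\ Bernoulli$(\epsilon)$ coordinates, then \eqref{eq:spread} holds with $h$ of order $\epsilon\ln(1/\epsilon)$. If the coordinates of $Z$ are i.i.d.\ with a fixed non-uniform law of full support, the gain is $O(\epsilon n)$. The factor $\omega(\delta)$ is optimal up to its logarithm, because the gain never exceeds $\delta n$.

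\begin{corollary}\label{cor:mix}
Let $\X_1,\ldots,\X_m$ be independent noises on $G$ with $\frac1m\sum_iH[\X_i/V]\ge h\codim V$ for every $V$, where $0<h\le1$. Then
\[
 n-H[\X_1+\cdots+\X_m]\le n\exp\Big(1-\sqrt{2c_p\,m\,\omega(h)}\Big).
\]
\end{corollary}

\begin{remark}
For i.i.d.\ summands, let $h>0$ be the largest admissible value. Then $O(h^{-1}\ln(e/h))$ steps bring every linear image of the sum to $99\%$ of full entropy. At least $0.99/h$ steps are necessary, by subadditivity of entropy.
\end{remark}

Next we turn to interference channels.

\begin{theorem}\label{thm:ic}
For every prime $p$ there is $a_p$ such that, for all $M\ge2$, all $n$, all non-zero gains in \eqref{eq:ic} and all independent $X_1,\ldots,X_M\in\F_p^n$,
\begin{equation}\label{eq:icbound}
 \sum_{\theta\in[M]}I(X_\theta;Y_\theta)\le a_p\,n\ln^3M .
\end{equation}
Consequently the sum capacity is at most $a_p\ln^3M$.
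\end{theorem}
The proof appears in Section~\ref{sec:ic}. Each restriction matters. Over $\F_{p^2}$, cross gains $1$ and direct gains outside $\F_p$ give sum rate $M/2$, using inputs from $\F_p$. Time-varying gains also permit $M/2$ \cite{NGJV}. The example in the introduction shows that $a_p$ must grow with $p$.

Our last result concerns the motivating problem.

\begin{theorem}\label{thm:pir}
For every prime $p$ there is $a_p$ such that, for all $M\ge2$ and all $K\ge K_0(p,M)$,
\[
 \frac1M\ \le\ \sigma(p,K,M)\ \le\ \frac{a_p\ln^3M}{M}.
\]
\end{theorem}
The lower bound is from \cite[Theorem~3]{LJ}. The upper bound is proved in Section~\ref{sec:pir}. It needs more than Theorem~\ref{thm:ic}, because the messages are generally dependent given the answer.

\section{The Key Lemma}\label{sec:key}
For use in PIR, we work from the start with noises that are only nearly independent.

\subsection{Preliminaries}
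For any jointly distributed $A,B,Z\in G$ and any subspace $V$,
\begin{align}
 H(Z+A+B)+H(Z\mid A,B)&\le H(Z+A)+H(Z+B)+I(A;B),\label{eq:kv}\\
 H(A+Z)&\ge H(Z/V\mid A)+H(A\mid A/V,Z).\label{eq:split}
\end{align}
Inequality \eqref{eq:kv} follows from submodularity: each of $(Z+A,B)$ and $(Z+B,A)$ determines $Z+A+B$, and together they determine $(Z,A,B)$. For independent variables it is the Kaimanovich--Vershik inequality \cite{KV}. For \eqref{eq:split}, expand $H(A+Z)$ by the chain rule through $(A+Z)/V$. Then condition the first term on $A$ and the second on $(A/V,Z)$.

Define the \emph{dependence} of jointly distributed noises $\X_i=(X_i,\Gamma_i)$, $i\in[m]$, as
\[
 \kappa=\sum_{i\in[m]}I(X_i;\X_{[m]\setminus\{i\}}\mid\Gamma_i).
\]
For every $\I\subset[m]$, the chain rule gives
\begin{equation}\label{eq:dep}
 \sum_{i\in\I}H[\X_i]-H(X_\I\mid\Gamma_\I,\X_{\I^c})\le\sum_{i\in\I}I(X_i;\X_{[m]\setminus\{i\}}\mid\Gamma_i)\le\kappa .
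\end{equation}
We use three consequences.
\begin{itemize}
\item[(D1)] Let $F,F'$ be functions of $\X_\I$ and of auxiliary randomness independent of all the noises. Conditioning further on $\X_{\I^c}$ lowers $H(F\mid F',\Gamma_\I)$ by at most $\kappa$.
\item[(D2)] Dependence does not increase if we discard noises, pass to a quotient, form sums over disjoint groups, or append a function of $\X_i$ to $\Gamma_i$. It does not increase on average if we condition on some of the noises.
\item[(D3)] If the noises are exchangeable and $\Sm_j=\X_1+\cdots+\X_j$, then $m(H[\Sm_m]-H[\Sm_{m-1}])\le n+\kappa$.
\end{itemize}
To see (D3), put $S=\sum_iX_i$ and $\Gamma=\Gamma_{[m]}$. Then
\[
 n\ge\sum_iI(X_i;S\mid X_{[i-1]},\Gamma)\ge\sum_iI(X_i;S\mid\Gamma)-\kappa,
\]
and each term of the last sum is at least $H[\Sm_m]-H[\Sm_{m-1}]$.

\begin{lemma}[Key lemma]\label{lem:key}
There are positive integers $a,t$, depending only on $p$, such that the following hold for every integer $J\ge1$ and every $\eta\ge0$, with $N=2^{J+t}$.

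(a) Let $\X_1,\ldots,\X_N,\Z$ be noises on $G$ with dependence $\kappa$, whose joint law is invariant under permutations of the $\X_i$. Suppose that
\[
 H[\Z/V\mid\X_{[N]}]+\tfrac12\E\dim V\ge H[\Z]-\eta
\]
for every subspace $V$ that is a function of $\X_{[N]}$. Then
\[
 H[\X_1]\le aJ\big(H[\X_1+\Z]-H[\Z]\big)+2^{1-J}n+O_J(\kappa+\eta).
\]

(b) Let $\Z_1,\ldots,\Z_N,\X$ be noises on $G$ with dependence $\kappa$, whose joint law is invariant under permutations of the $\Z_i$. Suppose that
\[
 H[\X/V\mid\Z_{[N]}]\ge\tfrac12\E\codim V-\eta
\]
for every subspace $V$ that is a function of $\Z_{[N]}$. Then
\[
 n-H[\Z_1]\le aJ\big(H[\X+\Z_1]-H[\Z_1]\big)+2^{1-J}n+O_J(\kappa+\eta).
\]
\end{lemma}

The Freiman--Ruzsa theorem enters only through the next statement, which is derived from published results in the Appendix.

\begin{lemma}\label{lem:pfr}
There is an integer $b\ge1$, depending only on $p$, with the following property. For jointly distributed $A,B\in G$, put
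\[
 \xi=I(A;B)+I(A;A+B)+I(B;A+B).
\]
There is a subspace $V$, a function of $A+B$, such that
\[
 H(A/V\mid A+B)\le b\xi,\qquad H(A\mid A/V,A+B)\ge\E\dim V-b\xi .
\]
\end{lemma}
The conditional version follows by applying the lemma to each conditional law and averaging.

\subsection{A Lemma on Rank Functions}
Call a function $\rho$ on the subspaces of $\F_p^N$ a \emph{rank function} if it is non-decreasing, vanishes at $0$, is invariant under coordinate permutations, and is submodular:
\[
 \rho(\C+\C'+\C'')+\rho(\C)\le\rho(\C+\C')+\rho(\C+\C'').
\]
A list of vectors in an argument stands for its span. Put
\begin{align*}
 \rho(\C'\mid\C)&=\rho(\C+\C')-\rho(\C),\\
 \iota(\C',\C''\mid\C)&=\rho(\C'\mid\C)+\rho(\C''\mid\C)-\rho(\C'+\C''\mid\C),\\
 \xi(u,v\mid\C)&=\iota(u,v\mid\C)+\iota(u,u+v\mid\C)+\iota(v,u+v\mid\C).
\end{align*}
By submodularity, $\iota$ is non-negative and non-decreasing in its first two arguments. We write $e_i$ for the unit vectors and $|w|$ for Hamming weight.

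\begin{lemma}\label{lem:rank}
There are positive integers $a,t$, depending only on $p$, with the following property. Let $J\ge1$, $N=2^{J+t}$ and $g,\epsilon\ge0$. Let $\rho$ be a rank function with $\rho(v)\le n$ for every vector $v$. Let $\chi(v\mid\C)$ be real numbers, and suppose that for all $\C,u,v$:
\begin{itemize}
\item[(P1)] $\rho(v_1,\ldots,v_k)\ge\sum_i\rho(v_i)-\epsilon$ whenever the $v_i$ have disjoint supports;
\item[(P2)] $\chi(w\mid\C)\le|w|g+\epsilon$ for every $w\in\{0,1\}^N$;
\item[(P3)] $\chi(u+v\mid\C)\le\chi(u\mid\C)+\chi(v\mid\C)+\iota(u,v\mid\C)+\epsilon$;
\item[(P4)] $\frac12\rho(u\mid\C)\le\chi(u\mid\C)+2b\,\xi(u,v\mid\C)+\epsilon$.
\end{itemize}
Then $\rho(e_1)\le aJg+2^{1-J}n+O_J(\epsilon)$.
\end{lemma}

\begin{proof}
Set $s=32pb$, $r=2^s$, $t=60br^2+1$, $T=2^t$ and $a=8prT$.

Let $f(i)=\rho(e_1+\cdots+e_i)$. Apply submodularity with $\C,\C',\C''$ spanned by $e_1+\cdots+e_{i+2}$, $e_{i+1}$ and $e_{i+2}$, respectively. With (P1) this gives
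\begin{equation}\label{eq:conc}
 f(i+2)+f(i)\le2f(i+1)+\epsilon .
\end{equation}
Also $f(2i)\le2f(i)$, so $\phi_j=2^{-j}f(2^j)$ is non-increasing.

\emph{Step 1: Random combinations.} Fix $0\le j<J$ and put $m=2^j$. Choose $T$ disjoint blocks of $m$ coordinates. Let $\mathcal E$ be the span of their indicator vectors, and let $\mathbf 1$ be the sum of these vectors. Let $w_1,w_2,\ldots$ be independent and uniform among the $0/1$ vectors of $\mathcal E$. For $k\ge0$ define
\[
 \C_k=\langle\mathbf 1,w_1,\ldots,w_k\rangle,\qquad \alpha_k=\E\,\rho(w_{k+1}\mid\C_k).
\]
The $\alpha_k$ are non-negative and non-increasing. Since $\rho(\mathbf 1,w)\le f(|w|)+f(Tm-|w|)$, the approximate concavity \eqref{eq:conc} gives
\begin{equation}\label{eq:a0}
 \alpha_0\le2f(Tm/2)-f(Tm)+O_J(\epsilon).
\end{equation}
A non-zero functional on $\mathcal E$ vanishes on $w_1$ with probability at most $1/2$. Thus $\C_{pT}\ne\mathcal E$ has probability at most $p^T2^{-pT}\le1/2$. By (P1),
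\begin{equation}\label{eq:asum}
 \sum_{k<pT}\alpha_k=\E\rho(\C_{pT})-f(Tm)\ge\tfrac12\big(Tf(m)-f(Tm)\big)-\epsilon .
\end{equation}

\emph{Step 2: Bounded growth.} Every $z\in\mathcal E$ is a sum of $2p$ dependent random vectors, each distributed as $w_1$. To construct them, treat the blocks independently. On a block where $z$ equals $x\in\{0,\ldots,p-1\}$, choose the number $x$ with probability $x/p$, and $x+p$ otherwise. Set that many of the $2p$ vectors, chosen uniformly, to $1$ on the block. The chosen number has mean $p$, so each vector is $1$ there with probability $1/2$. Subadditivity now gives
\begin{equation}\label{eq:bounded}
 \rho(z\mid\C)\le2p\,\E\rho(w_1\mid\C)\quad\text{for every fixed }\C\text{ and }z\in\mathcal E .
\end{equation}

\emph{Step 3: Saturation.} Fix $k$. For $1\le i\le r$ put
\[
 u_i=w_{k+1}+\cdots+w_{k+i},\qquad\beta_i=\E\rho(u_i\mid\C_k),\qquad\tau=\alpha_k-\alpha_{k+r}.
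\]
Conditioning on $\C_{k+i-1}$ gives $\beta_i\ge\alpha_k-\tau$, while \eqref{eq:bounded} gives $\beta_i\le2p\alpha_k$. For $i+i'\le r$, replace each of $u_i$ and $u_{i+i'}-u_i$ by the span of its summands. Monotonicity of $\iota$ gives
\begin{equation}\label{eq:iota}
 \E\,\iota(u_i,u_{i+i'}-u_i\mid\C_k)\le\sum_{l=0}^{i'-1}(\alpha_{k+l}-\alpha_{k+i+l})\le i'\tau .
\end{equation}
Adding one summand at a time, (P2), (P3) and \eqref{eq:iota} yield
\[
 \E\chi(u_i\mid\C_k)\le r(Tmg+\tau+2\epsilon).
\]
For $2i\le r$ take $u=u_i$ and $v=u_{2i}-u_i$. By the definition of $\xi$,
\[
 \E\,\xi(u,v\mid\C_k)=3\E\,\iota(u,v\mid\C_k)+2(\beta_{2i}-\beta_i)\le3r\tau+2(\beta_{2i}-\beta_i).
\]
Hence (P4) implies
\[
 \tfrac12(\alpha_k-\tau)\le r(Tmg+\tau)+6br\tau+4b(\beta_{2i}-\beta_i)+O(\epsilon).
\]
Average over $i=1,2,4,\ldots,2^{s-1}$. The terms in $\beta$ telescope and contribute at most $8pb\alpha_k/s=\alpha_k/4$. Therefore
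\begin{equation}\label{eq:ak}
 \alpha_k\le4rTmg+30br(\alpha_k-\alpha_{k+r})+O(\epsilon).
\end{equation}

\emph{Step 4: Summing over scales.} Sum \eqref{eq:ak} over $k<pT$, noting that $\sum_k(\alpha_k-\alpha_{k+r})\le r\alpha_0$. Insert \eqref{eq:a0} and \eqref{eq:asum}, and divide by $Tm/2$. This gives
\[
 \phi_j-\phi_{j+t}\le ag+(t-1)(\phi_{j+t-1}-\phi_{j+t})+O_J(\epsilon).
\]
Summing over $0\le j<J$,
\[
 \sum_{i=0}^{t-1}\phi_i-\sum_{i=0}^{t-1}\phi_{J+i}\le aJg+(t-1)\phi_{t-1}+O_J(\epsilon).
\]
The first sum is at least $\phi_0+(t-1)\phi_{t-1}$. The second is at most $2^{1-J}n$, because $f\le n$. Since $\phi_0=\rho(e_1)$, the lemma follows.
\end{proof}

In each of the next two subsections we verify (P1)--(P4) with $\epsilon=O_J(\kappa+\eta)$. We take $g$ to be $\kappa$ plus the entropy gain appearing in Lemma~\ref{lem:key}. By (D1), $g\ge0$.

\subsection{Proof of Lemma \ref{lem:key}(a)}
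Let $\Gamma$ collect the labels of the $\X_i$, and write $\Z=(Z,\Gamma')$. Put $X_v=\sum_iv_iX_i$ and $X_\C=(X_v)_{v\in\C}$. Define
\[
 \rho(\C)=H(X_\C\mid\Gamma),\qquad\chi(v\mid\C)=H(Z+X_v\mid X_\C,\Gamma,\Gamma')-H[\Z].
\]
This is a rank function with $\rho(v)\le n$. By (D1), it satisfies (P1) and $\rho(e_1)\ge H[\X_1]-\kappa$.

Put $A=X_u$ and $B=X_v$. Property (P3) is \eqref{eq:kv} conditioned on $(X_\C,\Gamma,\Gamma')$, combined with (D1). For (P2), note that $\chi(w\mid\C)\le\chi(w\mid0)$ and $\chi(e_i\mid0)\le g$. Then add one coordinate at a time, using (P3) and (P1).

For (P4), write $\xi=\xi(u,v\mid\C)$ and apply Lemma~\ref{lem:pfr} given $(X_\C,\Gamma)$. The resulting subspace $V$ is a function of $F=(X_\C,\Gamma,A+B)$, and hence of $\X_{[N]}$. By \eqref{eq:split}, (D1) and the hypothesis,
\begin{align*}
 \chi(u\mid\C)&\ge H(Z+A\mid F,\Gamma')-H[\Z]\\
 &\ge H[\Z/V\mid\X_{[N]}]+H(A\mid A/V,F)-\kappa-H[\Z]\\
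 &\ge\tfrac12\E\dim V-b\xi-\kappa-\eta .
\end{align*}
Also $\rho(u\mid\C)\le H(A\mid F)+\xi\le\E\dim V+(b+1)\xi$. These two bounds give (P4), and Lemma~\ref{lem:rank} applies. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:key}(b)}
Now let $\Gamma$ collect the labels of the $\Z_i$, and write $\X=(X,\Gamma')$ and $\mathbf Z=(Z_1,\ldots,Z_N)$. For $v\in\F_p^N$ and $x\in G$, let $vx=(v_1x,\ldots,v_Nx)\in G^N$. Let $\mathbf Z_\C$ be $\mathbf Z$ plus an independent uniform element of the span of $\{vx:v\in\C,\,x\in G\}$. Define
\[
 \rho(\C)=H(\mathbf Z_\C\mid\Gamma)-H(\mathbf Z\mid\Gamma),\qquad
 \chi(v\mid\C)=H(\mathbf Z_\C+vX\mid\Gamma,\Gamma')-H(\mathbf Z_\C\mid\Gamma).
\]
By \eqref{eq:kv}, $\rho$ is a rank function. For independent uniform $A_i\in G$,
\begin{equation}\label{eq:post}
 \rho(v_1,\ldots,v_k\mid\C)=kn-H\Big(A_{[k]}\;\Big|\;\mathbf Z_\C-\sum_iv_iA_i,\ \Gamma\Big).
\end{equation}
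In particular, $\rho(v)\le n$ and $\rho(e_1)\ge n-H[\Z_1]$.

For (P1), take $\C=0$ and non-zero $v_i$ in \eqref{eq:post}. Bound the joint entropy by a sum in which $A_i$ is conditioned only on the coordinates and labels in the support of $v_i$. By (D1), the $i$th term is at most $n-\rho(v_i)+\kappa$.

For (P2), data processing and \eqref{eq:dep} give
\[
 \chi(w\mid\C)\le I(X;\mathbf Z_\C+wX\mid\Gamma,\Gamma')\le I(X;\mathbf Z+wX\mid\Gamma,\Gamma')\le|w|g+\kappa .
\]

For the other two properties, let $A,B$ be independent and uniform on $G$, and put $F=(\mathbf Z_\C-uA-vB,\Gamma)$. For each of the triples
\[
 (z,P,P')=(u,A,B),\quad(v,B,A),\quad(u+v,A,B-A),
\]
knowing $(P',F)$ is the same as knowing $(\mathbf Z_\C-zP,\Gamma)$ and the independent variable $P'$. Hence
\begin{align}
 \rho(z\mid\C)&=n-H(P\mid P',F),\label{eq:rho}\\
 \chi(z\mid\C)&=H(P+X\mid P',F,\Gamma')-H(P\mid P',F)+O(\kappa).\label{eq:chi}
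\end{align}
For \eqref{eq:chi}, observe that $(P+X,\mathbf Z_\C-zP)$ is equivalent to $(P+X,\mathbf Z_\C+zX)$. In the latter pair, the first entry is uniform and independent of the second and of the labels. The error term comes from removing $\Gamma'$ from $H(\mathbf Z_\C-zP\mid\Gamma,\Gamma')$ by (D1).

Equations \eqref{eq:post} and \eqref{eq:rho} give $\iota(u,v\mid\C)=I(A;B\mid F)$ and
\[
 \xi:=\xi(u,v\mid\C)=I(A;B\mid F)+I(B;B-A\mid F)+I(A;B-A\mid F).
\]
By \eqref{eq:chi} and (D1),
\begin{align*}
 \chi(u+v\mid\C)&=H(A+X,B+X\mid F,\Gamma')-H(A,B\mid F)+O(\kappa)\\
 &\le\sum_{P\in\{A,B\}}\big(H(P+X\mid F,\Gamma')-H(P\mid F)\big)+I(A;B\mid F)+O(\kappa).
\end{align*}
Also $I(A+X;B\mid F,\Gamma')\le I(A,X;B\mid F,\Gamma')\le I(A;B\mid F)+\kappa$. So the term with $P=A$ is at most $\chi(u\mid\C)+O(\kappa)$. The same argument applies to $B$, proving (P3).

For (P4), apply Lemma~\ref{lem:pfr} to the pair $(A,B-A)$ given $F$. The subspace $V$ is a function of $(B,F)$. Once the auxiliary uniform variables are fixed, it is a function of $\Z_{[N]}$, so the hypothesis applies. By \eqref{eq:split} and (D1),
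\[
 H(A+X\mid B,F,\Gamma')\ge\tfrac12\E\codim V-\eta+H(A\mid B,F)-b\xi-\kappa .
\]
Thus $\chi(u\mid\C)\ge\frac12\E\codim V-b\xi-O(\kappa+\eta)$. On the other hand, \eqref{eq:rho} gives $\rho(u\mid\C)\le\E\codim V+b\xi$. This proves (P4), and Lemma~\ref{lem:rank} applies. \hfill$\square$

\section{Proof of Theorem \ref{thm:ent}}\label{sec:ent}
We use Lemma~\ref{lem:key} with independent copies, so that $\kappa=0$ and its hypotheses need only be checked for fixed subspaces. Suppose $\eta=0$ and the left side of its conclusion is at least $xn$, where $0<x\le1$. Taking $J=\lceil\log_2(4/x)\rceil\le3\ln(e/x)$ shows that the entropy gain is at least $\omega(x)n/(6a)$.

Let $\ell=\lceil6a/\omega(h)\rceil$, and let $\Sm$ be a sum of $\ell$ fresh independent copies of $\X$. Choose $V_0$ to minimize $H[\Sm/V]+\frac12\dim V$, and put $n'=\codim V_0$. By minimality, $\Sm/V_0$ satisfies the hypothesis of part (a) on $G/V_0$. Since $H[\X/V_0]\ge hn'$, part (a) and (D3) give
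\[
 \frac{\omega(h)n'}{6a}\le H[(\X+\Sm)/V_0]-H[\Sm/V_0]\le\frac{n'}{\ell+1}.
\]
This forces $n'=0$. So $G$ is a minimizer, which means that $H[\Sm/V]\ge\frac12\codim V$ for every $V$. Part (b), followed by repeated use of \eqref{eq:kv}, gives
\[
 \frac{\omega(\delta)n}{6a}\le H[\Sm+\Z]-H[\Z]\le\ell\,\big(H[\X+\Z]-H[\Z]\big).
\]
The theorem follows with $c_p=1/(72a^2)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:ic}}\label{sec:ic}
\subsection{Proof of Corollary \ref{cor:mix}}
Assume $n\ge1$. Write $f(\I)=H[\sum_{i\in\I}\X_i]$. Let $\I_x$ contain each index independently with probability $x$. Let $\Z_x$ be the sum over $\I_x$, with $\I_x$ appended to its label, and write $H[\Z_x]=(1-\delta(x))n$.

Let $\X$ be an independent copy of a uniformly chosen $\X_i$, with $i$ appended to its label. It satisfies \eqref{eq:spread}. By \eqref{eq:kv}, adding a fresh copy of $\X_i$ to the sum over $\I$ gains at most $f(\I\cup\{i\})-f(\I\setminus\{i\})$. Therefore
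\begin{align*}
 -n\delta'(x)&=\sum_i\E\big[f(\I_x\cup\{i\})-f(\I_x\setminus\{i\})\big]\\
 &\ge m\big(H[\X+\Z_x]-H[\Z_x]\big)\ge c_p\,m\,\omega(h)\,\omega(\delta(x))\,n .
\end{align*}
While $\delta>0$, the derivative of $\ln^2(e/\delta(x))$ is thus at least $2c_pm\omega(h)$. Integrating over $[0,1]$ proves the corollary. \hfill$\square$

\subsection{The Sum Rate Bound}
Put $R=2+\ln^3(eM)/c_p$. We show that the left side of \eqref{eq:icbound} is at most $(R+1)n$. This is trivial if $R\ge M$, so assume $R<M$.

Choose $V_0$ to minimize $\sum_iH(X_i/V)+R\dim V$. Comparison with the whole space gives
\begin{equation}\label{eq:outside}
 \sum_iH(X_i/V_0)\le Rn .
\end{equation}
Let $\Pi$ be a linear projection onto $V_0$, and consider the noises $\X_i=(\Pi X_i,\,X_i/V_0)$ on $V_0$. For $V\subset V_0$ we have $H[\X_i/V]=H(X_i/V)-H(X_i/V_0)$. Minimality therefore gives $\sum_iH[\X_i/V]\ge R\dim(V_0/V)$.

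Omitting index $\theta$ lowers this sum by at most $\dim(V_0/V)$, and non-zero scalars do not change its terms. So Corollary~\ref{cor:mix} applies to the noises $\lambda_{\theta i}\X_i$, $i\ne\theta$, with $h=(R-1)/(M-1)\ge1/M$. Since $2c_p(M-1)\omega(h)\ge\ln^2(eM)$,
\[
 \dim V_0-H\Big[\sum_{i\ne\theta}\lambda_{\theta i}\X_i\Big]\le\frac nM .
\]
Giving receiver $\theta$ all the labels $\Gamma=(X_i/V_0)_{i\in[M]}$, we obtain
\[
 I(X_\theta;Y_\theta)\le H(X_\theta/V_0)+I(X_\theta;\Pi Y_\theta\mid\Gamma)\le H(X_\theta/V_0)+\frac nM .
\]
Sum over $\theta$ and use \eqref{eq:outside}. The bound on the sum capacity follows from Fano's inequality. \hfill$\square$

\section{Proof of Theorem \ref{thm:pir}}\label{sec:pir}
Achievability is known from \cite{LJ}, so only the converse remains. Put
\[
 m=\Big\lfloor\frac{M-1}{2(p-1)}\Big\rfloor,\qquad J=\lceil\log_2m\rceil+3,\qquad h=\frac{5a^2J^3}{m}.
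\]
By enlarging $a_p$ we may assume that $M$ is large enough for $m\ge2$ and $h\le1$. It suffices to show that $\sigma\le h+2/m$ for all large $K$.

\subsection{Sums of Nearly Independent Noises}
\begin{lemma}\label{lem:robust}
Let $\X_1,\ldots,\X_R$, $R\ge m$, be exchangeable noises on $G$ with dependence $\kappa$, and let $\eta\ge0$. Suppose that
\[
 H[\X_1/V\mid\X_2,\ldots,\X_R]\ge h\,\E\codim V-\eta
\]
for every subspace $V$ that is a function of $\X_2,\ldots,\X_R$. Then, with $\epsilon=\kappa+\eta+n/R$,
\[
 n-H[\X_1+\cdots+\X_m]\le n/m+O_m(\epsilon).
\]
\end{lemma}

\begin{proof}
Let $N=2^{J+t}$ and $\ell=\lceil4aJ/h\rceil$, so that $aJ^2\ell\le m$. We may assume $R\ge12Nm$, since otherwise the error term covers the claim. Let $\Sm$ be the sum of the last $\ell$ noises. For $j\le R-\ell$ define
\[
 \Phi(j)=\min_V\Big\{H[\Sm/V\mid\X_{[j]}]+\tfrac12\E\dim V\Big\},
\]
where $V$ ranges over functions of $\X_{[j]}$. This is non-increasing in $j$ and lies in $[0,n/2]$. Hence there is $j$ with $R/3\le j\le2R/3-N$ and $\Phi(j)-\Phi(j+N)=O_m(n/R)$. Let $V_0$ attain $\Phi(j)$, and put $n'=\E\codim V_0$.

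For each value of $\X_{[j]}$, apply Lemma~\ref{lem:key}(a) on $G/V_0$ to the images of $\X_{j+1},\ldots,\X_{j+N}$ and $\Sm$. On average, their dependence is at most $\kappa$, and the least admissible error in the hypothesis is at most $\Phi(j)-\Phi(j+N)$. Average the conclusions and bound the gain by (D3):
\[
 hn'-\eta\le H[\X_{j+1}/V_0\mid\X_{[j]}]\le\Big(\frac{aJ}{\ell}+2^{1-J}\Big)n'+O_m(\epsilon)\le\frac h2\,n'+O_m(\epsilon).
\]
Thus $n'=O_m(\epsilon)$. Since $\Phi(j)\ge(n-n')/2$, every $V$ that is a function of $\X_{[j]}$ satisfies
\begin{equation}\label{eq:half}
 H[\Sm/V\mid\X_{[j]}]\ge\tfrac12\E\codim V-O_m(\epsilon).
\end{equation}

Put $d_i=n-H[\X_1+\cdots+\X_{i\ell}]$. For $0\le i<aJ^2$, apply Lemma~\ref{lem:key}(b) to $\Sm$ and to $N$ sums over disjoint groups of $i\ell$ indices in $[j]$. Its hypothesis follows from \eqref{eq:half}, and it gives
\[
 d_i\le aJ(d_i-d_{i+1})+2^{1-J}n+O_m(\epsilon).
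\]
Iterating, $d_{aJ^2}\le(e^{-J}+2^{1-J})n+O_m(\epsilon)\le n/m+O_m(\epsilon)$. By (D1), adding the remaining summands lowers the entropy by at most $\kappa$.
\end{proof}

\subsection{Converse}
\emph{Step 1: Fixing the answer.} Fix a query $Q$ of positive probability. By privacy, every pair $(\theta,\mathcal S)$ is compatible with $Q$ for some $\Lambda$; this observation is from \cite{HKS,LJ}. Choose one such $\Lambda$ for each pair.

Let $(X_1,\ldots,X_K)$ be uniform on a largest set of databases having the same answer to $Q$. Then
\begin{equation}\label{eq:fiber}
 H(X_{[K]})\ge KL-\log_p|\mathcal A_Q| .
\end{equation}
By correctness, the chosen combination of $X_{\mathcal S}$ determines $X_\theta$, for every $\theta\in\mathcal S$.

\emph{Step 2: Fixing the coefficients.} List each $M$-subset in increasing order, and color it by the vector $\Lambda$ chosen for the demand in position $\lceil M/2\rceil$. Let $R\ge m$ be an integer, to be chosen later. By Ramsey's theorem, $[K]$ splits into monochromatic sets of size $R^4$ and a remainder of size $O_{M,R}(1)$.

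Fix one monochromatic set $\mathcal K$, and let $\lambda$ be the coefficient of the demand. There are at least $m(p-1)$ positions on each side of the demand. So $m$ positions on the left share a coefficient $\mu_-$, and $m$ on the right share a coefficient $\mu_+$.

\emph{Step 3: Reducing dependence.} We condition on a random sample, a device also used in \cite{RT}. Let $k_1,k_2,\ldots$ be i.i.d.\ uniform on $\mathcal K$, independent of $X_{[K]}$. The noises $\W_i=(X_{k_i},k_i)$ on $\F_p^L$ are exchangeable. Define
\[
 \psi(j)=H[\W_{j+1}\mid\W_{[j]}],\qquad
 \Psi(j)=\min_V\Big\{H[\W_{j+1}/V\mid\W_{[j]}]+h\,\E\dim V\Big\},
\]
where $V$ ranges over functions of $\W_{[j]}$. Both are non-increasing and lie in $[0,L]$, and $\Psi\le hL$. Hence there is $j\le R^3-R$ with
\begin{equation}\label{eq:stable}
 \psi(j)-\psi(j+R)+\Psi(j)-\Psi(j+R)\le2L/R^2 .
\end{equation}
Put $F=\W_{[j]}$, and let $V_0$ attain $\Psi(j)$. Rename the next $R+1$ noises $\W_0,\ldots,\W_R$, with indices $k_0,\ldots,k_R$. Given $F$, their average dependence is $(R+1)(\psi(j)-\psi(j+R))=O(L/R)$.

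\emph{Step 4: The interference nearly fills $V_0$.} Fix $F$ and $k_0$, and let $\Pi$ be a projection onto $V_0$. For $i\in[R]$ put $\mu_i=\mu_-$ if $k_i<k_0$, and $\mu_i=\mu_+$ otherwise. Consider the exchangeable noises on $V_0$ given by
\[
 \X_i=\big(\mu_i\Pi X_{k_i},\ (k_i,X_{k_i}/V_0)\big).
\]
Their average dependence is $O(L/R)$. Let $V\subset V_0$ be a function of $F'=(F,\W_2,\ldots,\W_R)$. For each fixed $k_0$,
\begin{align*}
 H[\X_1/V\mid F']&=H[\W_1/V\mid F']-H[\W_1/V_0\mid F']\\
 &\ge h\,\E\dim(V_0/V)-\big(\Psi(j)-\Psi(j+R)\big).
\end{align*}
By \eqref{eq:stable}, the least admissible $\eta$ in Lemma~\ref{lem:robust} averages to at most $2L/R^2$. Applying that lemma for each $(F,k_0)$ gives
\begin{equation}\label{eq:fill}
 \E\dim V_0-H[\X_1+\cdots+\X_m\mid F,k_0]\le L/m+O_m(L/R).
\end{equation}

\emph{Step 5: Decoding.} Call the sample \emph{good} if $k_0,\ldots,k_R$ are distinct and each of the $m+2$ intervals cut out by $k_0,\ldots,k_m$ contains at least $M$ of the other sampled indices. A repetition has probability $O(R^{-2})$. Given distinctness, the ranks of $k_0,\ldots,k_m$ form a uniform subset of $[R+1]$. So the sample is good with probability $1-O_M(1/R)$.

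For a good sample, we can form an $M$-subset of the sampled indices as follows. Put $k_0$ in the demand position. Put each $k_i$, $i\in[m]$, in a position with coefficient $\mu_i$, respecting their order. Fill the other positions from $k_{m+1},\ldots,k_R$. By Step 1, $X_{k_0}$ is then determined by
\[
 Y=\lambda X_{k_0}+\sum_{i=1}^m\mu_iX_{k_i}
 \quad\text{and}\quad
 F^*=\big(F,\ k_0,\ (k_i,X_{k_i}/V_0)_{i\in[m]},\ \W_{m+1},\ldots,\W_R\big).
\]
Given $F^*$ and $X_{k_0}/V_0$, the vector $Y$ lies in a known coset of $V_0$. Therefore
\begin{align*}
 \psi(j+R)&\le H(X_{k_0}\mid F^*)\\
 &\le H(X_{k_0}/V_0\mid F^*)+I(X_{k_0};Y\mid F^*,X_{k_0}/V_0)+O_M(L/R)\\
 &\le\Psi(j)+\E\dim V_0-H(Y\mid F^*,X_{k_0})+O_M(L/R)\\
 &\le hL+L/m+O_M(L/R).
\end{align*}
The last step uses (D1) to compare $H(Y\mid F^*,X_{k_0})$ with the entropy in \eqref{eq:fill}.

\emph{Step 6: Summing up.} Reveal $j+R\le R^3$ sampled messages, and then bound each message of $\mathcal K$ separately. This gives
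\[
 H(X_{\mathcal K})\le R^3L+R^4\psi(j+R)\le|\mathcal K|\,L\,\big(h+1/m+O_M(1/R)\big).
\]
Adding over the monochromatic sets and the remainder,
\[
 H(X_{[K]})\le KL\big(h+1/m+O_M(1/R)\big)+O_{M,R}(L).
\]
Choose $R$, and then $K_0$, large in terms of $p$ and $M$. For $K\ge K_0$ the right side is at most $(h+2/m)KL$. By \eqref{eq:fiber}, every query costs at least $(1-h-2/m)KL$, whatever the value of $L$. \hfill$\square$

\begin{remark}
If the answer consists of separate functions of the individual messages, the $X_k$ in Step 1 are independent. Applying \eqref{eq:icbound} to every $M$-subset then gives the converse for all $K\ge M$. The interference alignment and generic linear combination schemes of \cite{LJ} have this form.
\end{remark}

\section{Conclusion}\label{sec:con}
Over a fixed prime field, the growth of entropy under addition is governed by subspaces, up to logarithmic factors. As a result, non-linear alignment raises the sum rate of a fully connected constant channel by at most a polylogarithmic factor over time sharing. With sufficiently many messages, it raises the saving of PIR-PCSI-II by at most such a factor over $1/M$.

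Several questions remain open. We do not know whether the factor $\ln^3M$ can be removed, or whether $\omega(\delta)$ can be replaced by $\delta$ in Theorem~\ref{thm:ent}. Our constants are doubly exponential in a power of $p$, and $K_0$ comes from Ramsey's theorem. In particular, Theorem~\ref{thm:pir} does not determine the saving when $K$ is polynomial in $M$.

\appendix[Proof of Lemma \ref{lem:pfr}]
The Ruzsa distance is $d(X;Y)=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. Let $U_V$ be uniform on $V$. We use two results.
\begin{enumerate}
\item The entropic Balog--Szemer\'edi--Gowers lemma \cite[Lemma A.2]{GGMT1}. For jointly distributed $A,B\in G$ and $S=A+B$,
\[
 \sum_s\Pr(S=s)\,d\big((A\mid S=s);(B\mid S=s)\big)\le3I(A;B)+2H(S)-H(A)-H(B).
\]
\item The entropic polynomial Freiman--Ruzsa theorem \cite[Theorem 1.3]{GGMT2}. For any $X,Y\in G$ there is a subspace $V$ with $d(X;U_V)\le c\,p^3d(X;Y)$, where $c$ is an absolute constant.
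\end{enumerate}
The right side in the first result equals $\xi$, because any two of $A,B,S$ determine the third. Apply the second result to each pair of conditional laws. For any $X$ and $V$,
\[
 2d(X;U_V)=H(X/V)+\big(\dim V-H(X\mid X/V)\big),
\]
and both terms on the right are non-negative. Averaging over $s$ proves the lemma with $b=\lceil2cp^3\rceil$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{CGKS} B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.
\bibitem{Kadhe} S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb and A. Sprintson, ``Private information retrieval with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, 2020.
\bibitem{HKS} A. Heidarzadeh, F. Kazemi and A. Sprintson, ``The role of coded side information in single-server private information retrieval,'' arXiv:1910.07612.
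\bibitem{LJ} Y. Lu and S. A. Jafar, ``On single server private information retrieval with private coded side information,'' arXiv:2202.07693.
\bibitem{EO} R. Etkin and E. Ordentlich, ``The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, 2009.
\bibitem{WZ} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, 1973.
\bibitem{WSV} Y. Wu, S. Shamai and S. Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~1, 2015.
\bibitem{KJ} S. R. Krishnamurthy and S. A. Jafar, ``On the capacity of the finite field counterparts of wireless interference networks,'' arXiv:1304.7745.
\bibitem{Sun} H. Sun, ``Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio,'' arXiv:2610.42023.
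\bibitem{GGMT1} W. T. Gowers, B. Green, F. Manners and T. Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol.~201, no.~2, 2025.
\bibitem{GGMT2} W. T. Gowers, B. Green, F. Manners and T. Tao, ``Marton's conjecture in abelian groups with bounded torsion,'' arXiv:2404.02244.
\bibitem{ASSV} E. Abbe, C. Sandon, V. Shashkov and M. Viazovska, ``Polynomial Freiman--Ruzsa, Reed--Muller codes and Shannon capacity,'' preprint, 2024.
\bibitem{Cohen} A. Cohen, preprint on the subspace structure of sets of moderate doubling in $\F_2^n$.
\bibitem{Hochman} M. Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy,'' \emph{Ann. of Math.}, vol.~180, no.~2, 2014.
\bibitem{NGJV} B. Nazer, M. Gastpar, S. A. Jafar and S. Vishwanath, ``Ergodic interference alignment,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~10, 2012.
\bibitem{KV} V. A. Kaimanovich and A. M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol.~11, no.~3, 1983.
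\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\end{thebibliography}
\end{document}
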